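# The Shortest Valid Confidence Interval for Difference-in-Differences Bracketing When Trends Are Parallel

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bracketing with two control groups bounds a treatment effect without assuming parallel trends. We ask how short a confidence interval that is valid under bracketing can be when the trends are in fact parallel. In the Gaussian model with known covariance, we determine the shortest expected length for every horizon and every covariance matrix, up to a factor depending only on the confidence level. The answer is one standard error plus a quantity computed by a convex program. For short-memory errors we obtain the exact asymptotic constant as the number $n$ of post-treatment periods grows. For homoskedastic repeated cross-sections the shortest length is asymptotic to
$$c_\alpha\,(3745/648)^{1/4}\sqrt v\;n^{3/4},$$
where $v$ is the sampling variance of the gap between the control groups and $c_\alpha$ is explicit. The intersection-union interval and the full-sample bootstrap intervals have length at least of order $n$ in that design. For a fixed horizon, we also give a uniformly asymptotically valid procedure with estimated covariance that adapts to trends being parallel in only some periods.

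*Keywords:* expected length, parallel trends, partial identification, signal detection, union bounds

## 1 Introduction

Difference-in-differences (DID) analyses rest on an assumption of parallel trends. Ye, Keele, Hasegawa and Small (2020) weaken it. They require only that, in each period, the untreated trend of the treated group lie between the trends of two control groups. The treatment effect is then partially identified, and the bounds collapse to a point if the trends are parallel. For identification, the added protection therefore costs nothing when it is not needed.

For inference it does have a cost. The width of the bounds is the total variation of the gap between the two control groups, and a valid interval must allow for any movement of this gap that sampling noise could hide. After $n$ periods the bounds are the minimum and maximum of $2^n$ parameters, all of which tie under parallel trends. Ye et al. single out this case, and their simulations show that standard intervals are especially conservative there.

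Several procedures are available for such union bounds. They include the intersection-union interval (Berger and Hsu, 1996), the bootstrap of Ye et al., and the modified conditional interval of Bei (2023), which improves on earlier methods for a large set of distributions. To our knowledge, this literature does not determine how much improvement is possible.

In this article we compare all valid intervals in the Gaussian model with known covariance. Theorem 1 gives the shortest expected length under parallel trends for every covariance matrix, up to a factor depending only on the level. Theorem 2 gives its exact first-order value over long horizons when the errors have short memory. Theorem 3 evaluates this value for homoskedastic repeated cross-sections. There the natural chi-square interval is slightly suboptimal, and the best interval exploits the fact that an odd number of signs cannot sum to zero. Theorem 4 allows an estimated covariance and partially parallel trends at a fixed horizon.

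By an identity of Pratt (1961), our problem is tied to detecting a Gaussian mean with large $\ell_1$ norm. For independent coordinates of equal variance, the $n^{3/4}$ rate and the sharp optimality of the chi-square test are classical (Ingster and Suslina, 2003). Kania et al. (2025) extend the rate to imprecise null hypotheses. Chhor, Mukherjee and Sen (2022) obtain rates for diagonal covariance matrices, and Valiant and Valiant (2017) treat a multinomial analogue. Correlated noise has been studied for Euclidean separation (Blanchard and Fermanian, 2021; Kotekal and Gao, 2021). Bracketing needs the $\ell_1$ norm and correlation together, because differencing correlates the errors and whitening them changes the norm. We know of no earlier result for this norm under arbitrary covariance, and no earlier sharp constant for differenced noise.

Section 2 reviews the bounds and poses the problem. Section 3 presents the interval and the general results, Section 4 treats specific designs, and Section 5 concludes. All proofs are collected in the Supplement.

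## 2 Review: Bracketing Bounds and Their Confidence Intervals

Number the post-treatment periods $t=1,\dots,n$. For a control group $g\in\{a,b\}$, let $\tau_t(g)$ be the change in the treated group's mean outcome from $t-1$ to $t$, minus the same change in group $g$. Theorem 1 of Ye et al. places the average effect on the treated at time $n$ between $\sum_t\min_g\tau_t(g)$ and $\sum_t\max_g\tau_t(g)$. Define
$$\delta_t=\tau_t(a)-\tau_t(b),\qquad \theta(e)=\tfrac12\sum_t\{\tau_t(a)+\tau_t(b)\}+\tfrac12e^\top\delta .$$
The identified set is
$$\Psi(\tau)=\{\theta(e):e\in[-1,1]^n\}=\big[\theta(0)-\tfrac12\|\delta\|_1,\ \theta(0)+\tfrac12\|\delta\|_1\big].$$
Its $2^n$ bounding parameters are $\theta(\varepsilon)$ for $\varepsilon\in\{-1,1\}^n$. Under the bracketing assumption, the trends are parallel exactly when $\delta=0$.

Except in Section 3.4, we use the Gaussian model
$$\hat\tau\sim N(\tau,\Sigma),\qquad \tau\in\mathbb R^{2n},\qquad \Sigma\text{ known and positive definite}. \tag{1}$$
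Hats denote plug-in estimators. Let $\Omega=\operatorname{Cov}(\hat\delta)$, let $\sigma(e)$ be the standard deviation of $\hat\theta(e)$, and let $\sigma_{\max}=\max_\varepsilon\sigma(\varepsilon)$. We write $\|\cdot\|$, $\|\cdot\|_F$ and $\|\cdot\|_{\rm op}$ for the Euclidean, Frobenius and operator norms.

Fix $\alpha\in(0,1/2)$. A measurable confidence set $I$ is *valid* if $P_\tau(\psi\in I)\ge1-\alpha$ for all $\tau$ and all $\psi\in\Psi(\tau)$. With $|I|$ denoting Lebesgue measure, we study
$$L^*=\inf_{I\text{ valid}}E_\tau|I|\qquad\text{at a point }\tau\text{ with }\delta=0.$$
By translation, $L^*$ is the same at all such points.

In model (1), the intersection-union and percentile bootstrap intervals contain $\Psi(\hat\tau)$. Their expected length at $\delta=0$ is therefore at least
$$E\|\hat\delta\|_1=\sqrt{2/\pi}\,\sum_t\Omega_{tt}^{1/2}. \tag{2}$$
The full-sample bootstrap recommended by Ye et al. has upper endpoint $2\max_\varepsilon\hat\theta(\varepsilon)$ minus a lower quantile of the bootstrapped maximum. The median of a convex function of a Gaussian vector is at most its mean (Kwapień, 1994), and the bootstrapped $\hat\delta$ has unconditional covariance $2\Omega$. Treating the lower endpoint in the same way, we find that the expected length is at least $2-\sqrt2$ times (2).

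## 3 The Shortest Valid Interval

### 3.1 Construction

Call a positive definite matrix $W$ *feasible* if $\varepsilon^\top W\varepsilon\le1$ for all $\varepsilon\in\{-1,1\}^n$. For such $W$, the Cauchy–Schwarz inequality gives
$$\|\delta\|_1^2\le Q:=\delta^\top W^{-1}\delta .$$
Unlike the width, $Q$ has an unbiased estimator. Put
$$B=\Omega^{1/2}W^{-1}\Omega^{1/2},\quad k=k(W)=\|B\|_F^{1/2},\quad \lambda=\|B\|_{\rm op},\quad \hat Q=\hat\delta^\top W^{-1}\hat\delta-\operatorname{tr}B.$$
As in the construction of honest confidence balls (Li, 1989), we invert a tail bound for $\hat Q$. Given critical values $z,q>0$, set
$$U=\Big[\hat Q+2q^2\lambda+q\big(2k^4+4\lambda\hat Q_++4q^2\lambda^2\big)^{1/2}\Big]_+^{1/2}, \tag{3}$$
$$I(W)=\hat\theta(0)\pm\{z\sigma(0)+U/2\}. \tag{4}$$

Under parallel trends $U$ is of order $k$, so we choose $W$ to minimize $k$. We do so either over all feasible matrices or over the diagonal ones:
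$$\kappa(\Omega)=\min_{W\text{ feasible}}k(W),\qquad \bar\kappa(\Omega)=\min_{w_t>0,\ \sum_t w_t=1}\Big(\sum_{s,t}\frac{\Omega_{st}^2}{w_sw_t}\Big)^{1/4}. \tag{5}$$
Computing $\bar\kappa^4$ is a convex program in $n$ variables.

**Proposition 1.** *For every positive definite $\Omega$,*

*(a)* $\sqrt{2/\pi}\,\bar\kappa\le\kappa\le\bar\kappa$;

*(b)* $(\sum_t\Omega_{tt}^{2/3})^{3/4}\le\bar\kappa\le\sum_t\Omega_{tt}^{1/2}$, *and $\kappa$ and $\bar\kappa$ both equal the left side when $\Omega$ is diagonal;*

*(c)* $\|\Omega\|_F^6/\max_t\{(\Omega^2)_{tt}\}^2\le\bar\kappa^4\le n^2\|\Omega\|_F^2$.

### 3.2 Optimal Length for Every Covariance

For any $\tau$, let $S=\{t:\delta_t=0\}$ be the set of parallel periods and $\Omega_S$ the corresponding submatrix. Set $\bar\kappa(\Omega_S)=0$ if $S$ is empty. Let $e=\operatorname{sign}(\delta)$, which vanishes on $S$, and put $\sigma_\tau=\{\sigma(e)+\sigma(-e)\}/2$.

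**Theorem 1.** *In model (1), let $q_\alpha=\sqrt{2\log(2/\alpha)}$.*

*(a) Every valid $I$ satisfies, at every $\tau$,*
$$E_\tau|I\setminus\Psi(\tau)|\ge\frac{(1-\alpha)^2}{7}\{\sigma_\tau+\bar\kappa(\Omega_S)\}.$$

*(b) For feasible $W$ and $z=q=q_\alpha$, the interval (4) contains all of $\Psi(\tau)$ with probability at least $1-\alpha$, for every $\tau$. Its expected length at $\delta=0$ is at most $(2q_\alpha+1)\{\sigma(0)+k(W)\}$.*

*Consequently, for every $n$ and every $\Sigma$,*
$$\frac{(1-\alpha)^2}{7}\le\frac{L^*}{\sigma(0)+\bar\kappa(\Omega)}\le2q_\alpha+1 .$$

Here $\sigma(0)$ is the standard error of the ordinary DID estimator that averages the two control groups. The term $\bar\kappa$ is the cost of bracketing. By Proposition 1(b) and Hölder's inequality, it can be smaller than (2) by a factor of order $n^{1/4}$, and by no more.

### 3.3 Exact Constants over Long Horizons

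We now consider sequences of models with $n\to\infty$. For a standard normal $Z$ with quantiles $z_p$, let
$$c_\alpha=2^{1/4}\,E\big[(Z+z_{1-\alpha})_+^{1/2}\big],\qquad\text{so that } c_{0.05}\approx1.44 .$$

**Assumption 1** (short memory). *After a change of units for each $n$, we have $\Omega_{tt}\ge1$ and $|\Omega_{st}|\le\rho(|s-t|)$ for a fixed summable sequence $\rho$, and $\sigma(0)=o(n^{3/4})$.*

The assumption requires neither stationarity nor a lower bound on the eigenvalues of $\Omega$. The latter would fail for differenced noise.

**Theorem 2.** *Consider a sequence of models (1).*

*(a) If $\sigma_{\max}=o(\bar\kappa)$, then*
$$\{\sqrt{2/\pi}-o(1)\}\,c_\alpha\bar\kappa\le L^*\le\{1+o(1)\}\,c_\alpha\kappa .$$
*For either minimizer $W$ in (5), there are critical values $z\to\infty$ and $q\to z_{1-\alpha}$ such that (4) contains $\Psi(\tau)$ with probability at least $1-\alpha$ for every $\tau$, and has expected length $\{1+o(1)\}c_\alpha k(W)$ at $\delta=0$.*

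*(b) Under Assumption 1, the condition in (a) holds and $L^*\sim c_\alpha\kappa$.*

*(c) There is a sequence satisfying the condition in (a) for which $\kappa\sim\bar\kappa$ and $L^*\sim\sqrt{2/\pi}\,c_\alpha\kappa$.*

Thus, whenever the cost of bracketing dominates the individual standard errors, diagonal weights come asymptotically within a factor $\sqrt{\pi/2}\approx1.25$ of the best valid procedure. Under short memory, the best feasible matrix is fully efficient. Part (c) shows that the factor $\sqrt{\pi/2}$ cannot be reduced in general, and that (b) needs a restriction on the dependence.

### 3.4 Estimated Covariance and Partially Parallel Trends

When $\delta$ is large, $Q^{1/2}$ can be well above $\|\delta\|_1$. We therefore apply (3) only to periods that look parallel, in the spirit of moment selection (Andrews and Soares, 2010). Let $N$ be the sample size and let $\hat\Sigma/N$ estimate the covariance of $\hat\tau$.

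> **Algorithm 1.** Choose $b_N\to0$ with $\sqrt N\,b_N\to\infty$. Use the covariance $\hat\Sigma/N$ throughout.
>
> 1. List the sets $S$ with $\{t:|\hat\delta_t|\le b_N\}\subseteq S\subseteq\{t:|\hat\delta_t|\le3b_N\}$.
> 2. For each $S$, compute $U_S$ from $\hat\delta_S$ by (3), using $q=q_\alpha$ and the optimal diagonal weights. Set $U_\emptyset=0$.
> 3. With $e_t=0$ on $S$ and $e_t=\operatorname{sign}(\hat\delta_t)$ elsewhere, form
> $$\big[\hat\theta(-e)-q_\alpha\hat\sigma(-e)-U_S/2,\ \ \hat\theta(e)+q_\alpha\hat\sigma(e)+U_S/2\big].$$
> 4. Report the convex hull $\hat I$ of these intervals.

**Theorem 4** covers this procedure. We number it after the main example, Theorem 3 in Section 4, which completes the Gaussian theory.

**Theorem 4.** *Fix $n$. Let $\mathcal P$ be a class of distributions whose asymptotic covariance matrices $\Sigma(P)$ have eigenvalues in a fixed compact subset of $(0,\infty)$. Along every sequence or subsequence $P_N$ with $\Sigma(P_N)\to\Sigma$, suppose that $\sqrt N\{\hat\tau-\tau(P_N)\}\Rightarrow N(0,\Sigma)$ and that $\hat\Sigma\to\Sigma$ in probability. Then*

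*(a)* $\liminf_N\inf_{P\in\mathcal P}P\{\Psi(\tau(P))\subseteq\hat I\}\ge1-\alpha$;

*(b) at each fixed $P$, the excess length $\sqrt N\,|\hat I\setminus\Psi(\tau(P))|$ is bounded by a random variable whose limit law has mean at most $(2q_\alpha+1)\{\sigma_\tau+\bar\kappa(\Omega_S)\}$. These quantities are computed from $\tau(P)$ and $\Sigma(P)$.*

The bound in (b) matches the Gaussian lower bound of Theorem 1(a), up to a factor depending only on $\alpha$, whichever periods are parallel. Part (a) needs neither subsampling nor separation between the bounding parameters.

## 4 Application to Standard Designs

### 4.1 Repeated Cross-Sections

Suppose that the group-by-period sample means are independent and normal, with positive variances $v_{trt},v_a,v_b$ that do not depend on the period or on $n$. Put $v=v_a+v_b$. Then $\sigma(0)$ is constant because the sum defining $\hat\theta(0)$ telescopes, and
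$$\Omega_{tt}=2v,\qquad \Omega_{t,t\pm1}=-v,\qquad \Omega_{st}=0\ \text{ otherwise}. \tag{6}$$
The same covariance arises in a panel with individual effects and homoskedastic, serially uncorrelated errors. This includes the simulation design of Ye et al.

**Theorem 3.** *In this design, as $n\to\infty$,*
$$\kappa^4\sim\frac{3745}{648}\,v^2n^3,\qquad\bar\kappa^4\sim6v^2n^3,\qquad L^*\sim c_\alpha\Big(\frac{3745}{648}\Big)^{1/4}\sqrt v\;n^{3/4}.$$

At the 95% level the leading term is about $2.23\sqrt v\,n^{3/4}$, whereas (2) is about $1.13\sqrt v\,n$. Diagonal weights are not efficient, although they lose less than one percent in the limit.

The proof identifies both sides of the problem. Asymptotically optimal weights come from regularizing the circulant matrix with frequency response $\varphi/n$, where
$$\varphi(\omega)=\frac{|\sin(\omega/2)|^{2/3}}{|\sin(\omega/2)|^{8/3}+|\cos(\omega/2)|^{8/3}}. \tag{7}$$
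Feasibility follows because the quadratic form of this matrix puts negative weight on every squared moving sum of odd length at least three. On sign vectors, each such square is at least one. The matching lower bound comes from a gap that is zero in every other period and $\pm1$ in between, passed through the same filter $\varphi$.

### 4.2 Persistent Errors

If the errors in the levels follow random walks, then $\Omega$ is diagonal. When the innovation variances are bounded away from zero and infinity and the groups are independent, Theorem 2(b) gives $L^*\sim c_\alpha(\sum_t\Omega_{tt}^{2/3})^{3/4}$.

Long memory changes the exponent. If $|\Omega_{st}|\asymp(1+|s-t|)^{-\gamma}$ with $0<\gamma<1/2$, then Proposition 1(c) and Theorem 1 give $L^*\asymp\sigma(0)+n^{1-\gamma/2}$.

## 5 Concluding Remarks

When trends are parallel, the cost of bracketing in the Gaussian model is of order $\bar\kappa(\Omega)$. Under short memory it grows as the $3/4$ power of the horizon. No valid procedure avoids this cost, and a quadratic statistic attains it with the exact constant.

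The results have three limitations. First, the long-horizon theory assumes a known covariance, and our result for estimated covariance holds the horizon fixed. Second, the finite-sample critical value $q_\alpha$ is conservative, so we claim no improvement at horizons of a few periods. Third, the gain should not be expected at every $\delta$: even for $\Omega=I$, the minimax error in estimating $\|\delta\|_1$ is of order $n/\sqrt{\log n}$ (Cai and Low, 2011).

---

# Supplement

## S1 Additional Details

### S1.1 The quadratic confidence bound

The tail bound in the first lemma is standard; see Birgé (2001).

**Lemma S1.** *Let $W$ be any positive definite matrix and let $V=\operatorname{Var}(\hat Q)$.*

*(a) If $\hat Q-Q\ge-q\sqrt V$, then $U^2\ge Q$. Moreover, $P(\hat Q-Q\le-q\sqrt V)\le e^{-q^2/2}$.*

*(b) At $\delta=0$, $EU^2\le(2q+1)^2k^2$.*

*(c) If $\lambda/k^2\to0$, then $(\hat Q-Q)/\sqrt V\Rightarrow N(0,1)$ uniformly in $\delta$. If also $q\to z_{1-\alpha}$, then $EU/k\to c_\alpha$ at $\delta=0$.*

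*Proof.* Let $\lambda_i$ be the eigenvalues of $B$, and let $m_i$ be the coordinates of $\Omega^{-1/2}\delta$ in its eigenbasis. Then $Q=\sum\lambda_im_i^2$ and
$$V=2k^4+4\sum\lambda_i^2m_i^2\le2k^4+4\lambda Q.$$
For $u>-1/(2\lambda)$,
$$\log Ee^{-u(\hat Q-Q)}=\sum_i\Big\{u\lambda_i-\tfrac12\log(1+2u\lambda_i)+\frac{2u^2\lambda_i^2m_i^2}{1+2u\lambda_i}\Big\}. \tag{S1}$$

(a) For $u\ge0$, (S1) is at most $u^2V/2$, which gives the tail bound. If $y=Q-\hat Q$ lies in $(0,q\sqrt V]$, then $y^2\le q^2(2k^4+4\lambda\hat Q_++4\lambda y)$. Solving for $y$ gives $Q\le U^2$. The case $y\le0$ is immediate.

(b) We have $\lambda\le k^2$ and $E\hat Q_+=\frac12E|\hat Q|\le k^2$. By Jensen's inequality,
$$EU^2\le k^2\{1+2q^2+q(6+4q^2)^{1/2}\}\le(2q+1)^2k^2.$$

(c) Take $u=x/\sqrt V$ with $x$ real. Then $|u|\lambda\le|x|\lambda/k^2\to0$, so (S1) tends to $x^2/2$ uniformly in $\delta$. At $\delta=0$ it follows that $U^2/k^2\Rightarrow\sqrt2(Z+z_{1-\alpha})_+$. By (b), $U/k$ is uniformly integrable. ∎

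### S1.2 Duality

Averaging the constraints over $\varepsilon$ shows that a feasible $W$ has $\operatorname{tr}W\le1$. Also $k(W)\to\infty$ as $W$ approaches a singular matrix. Hence both minima in (5) are attained.

**Lemma S2.**

*(a) If $AA^\top=\Omega$, then $E\|Ah\|_1\le\kappa\,\|Ehh^\top\|_F^{1/2}$ for every square-integrable random vector $h$.*

*(b) There is a symmetric random vector $h$ with $\|Ehh^\top\|_F=1$ such that, almost surely, $\|\Omega^{1/2}h\|_1\ge\kappa$ and $\|h\|\le\kappa\|\Omega^{-1/2}\|_{\rm op}$.*

*(c) Let $W=\operatorname{diag}(w)$ attain $\bar\kappa$, and let $h\sim N(0,B/\bar\kappa^2)$. Then $(\Omega^{1/2}h)_t$ has standard deviation $\bar\kappa w_t$.*

*(d) For either minimizer, $\lambda^3\le2\pi k^4\sigma_{\max}^2$.*

*Proof.* (a) For $W$ attaining $\kappa$,
$$E\|Ah\|_1^2\le\operatorname{tr}(A^\top W^{-1}A\,Ehh^\top)\le\kappa^2\|Ehh^\top\|_F.$$

For the other parts, put $R=W^{-1}\Omega W^{-1}\Omega W^{-1}/k^4$. The gradient of $k(W)^4$ is $-2k^4R$, and $\operatorname{tr}(WR)=1$.

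(b) The constraints are linear, so the Karush–Kuhn–Tucker conditions hold at the minimizer. They express $R$ as a nonnegative combination of matrices $\varepsilon\varepsilon^\top$ with $\varepsilon^\top W\varepsilon=1$. The coefficients sum to $\operatorname{tr}(WR)=1$. Thus $R=E\varepsilon\varepsilon^\top$ for a random sign vector with $\varepsilon^\top W\varepsilon=1$, which we may take to be symmetric.

Set $h=\kappa\Omega^{-1/2}W\varepsilon$. Then $Ehh^\top=B/\kappa^2$ and $\|\Omega^{1/2}h\|_1\ge\varepsilon^\top\Omega^{1/2}h=\kappa$. The bound on $\|h\|$ follows from $\|W\varepsilon\|^2\le\|W\|_{\rm op}\le1$.

(c) The Lagrange conditions make the diagonal entries of $R$ equal. Since $\operatorname{tr}(WR)=1$, they equal one. The covariance of $\Omega^{1/2}h$ is $\bar\kappa^2WRW$.

(d) In both cases $R$ is a correlation matrix and $B^3=k^4\Omega^{1/2}R\Omega^{1/2}$. The little Grothendieck inequality (see Nesterov, 1998) states that $\operatorname{tr}(\Omega R)\le\frac\pi2\max_\varepsilon\varepsilon^\top\Omega\varepsilon$ for every positive semidefinite $\Omega$ and correlation matrix $R$. Since $\varepsilon^\top\hat\delta=\hat\theta(\varepsilon)-\hat\theta(-\varepsilon)$, we have $\varepsilon^\top\Omega\varepsilon\le4\sigma_{\max}^2$. Now use $\lambda^3\le\operatorname{tr}B^3$. ∎

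### S1.3 Alternatives for the lower bounds

Fix $\tau_0$ with $\delta_S=0$, and write $P_0$ for its law. Let $X=\Omega_S^{-1/2}\hat\delta_S$. For $h\in\mathbb R^S$, define
$$\tau(h)=\tau_0+\operatorname{Cov}(\hat\tau,X)\,h. \tag{S2}$$
The likelihood ratio of $\tau(h)$ to $\tau_0$ is $\exp(h^\top X-\|h\|^2/2)$. At $\tau(h)$ we have $\delta_S=\Omega_S^{1/2}h$. Each $\theta(e)$ has moved by $\gamma_e^\top h$, where $\gamma_e=\operatorname{Cov}\{X,\hat\theta(e)\}$ satisfies $\|\gamma_e\|\le\sigma(e)$.

If $h$ is drawn from a prior, the mixture likelihood ratio $\mathcal L$ satisfies $E_0\mathcal L^2=E\exp(h^\top h')$, where $h'$ is an independent copy of $h$.

**Lemma S3.** *Let $S=\{1,\dots,n\}$ and $\sigma(0)=o(K_n)$. Suppose that for every $u>0$ there is a sequence of priors such that*

*(i)* $\|Ehh^\top\|_F=u$;

*(ii)* $\log\mathcal L\Rightarrow N(-u^2/4,\,u^2/2)$ *under $P_0$;*

*(iii)* $\|\Omega^{1/2}h\|_1\ge\{\sqrt u-o_P(1)\}K_n$ *under the prior.*

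*Then $\liminf L^*/K_n\ge c_\alpha$.*

*Proof.* Translate so that $\theta(0)=0$ at $\tau_0$. Fix $y\in\mathbb R$ and $u>4y^2$. By (i), the centre of $\Psi(\tau(h))$ is $o_P(K_n)$. By (iii), $yK_n\in\Psi(\tau(h))$ with prior probability tending to one. A valid $I$ therefore contains $yK_n$ with mixture probability at least $1-\alpha-o(1)$.

By (ii), Le Cam's third lemma and the Neyman–Pearson lemma,
$$\liminf P_0(yK_n\in I)\ge\Phi(z_{1-\alpha}-u/\sqrt2).$$
Let $u\downarrow4y^2$. Pratt's identity $E_0|I|=\int P_0(\psi\in I)\,d\psi$ and Fatou's lemma give
$$\liminf E_0|I|/K_n\ge\int_{\mathbb R}\Phi(z_{1-\alpha}-2\sqrt2\,y^2)\,dy=c_\alpha .\qquad∎$$

## S2 Technical Proofs

### S2.1 Proof of Proposition 1

(a) The upper bound is immediate. The vector in Lemma S2(c) has $\|Ehh^\top\|_F=1$ and $E\|\Omega^{1/2}h\|_1=\sqrt{2/\pi}\,\bar\kappa$. Apply Lemma S2(a).

(b) For the upper bound, take $w_t\propto\Omega_{tt}^{1/2}$ and use $\Omega_{st}^2\le\Omega_{ss}\Omega_{tt}$. For the lower bound, discard the off-diagonal terms. Hölder's inequality gives $\sum\Omega_{tt}^2/w_t^2\ge(\sum\Omega_{tt}^{2/3})^3$, with equality at $w_t\propto\Omega_{tt}^{2/3}$. When $\Omega$ is diagonal, take independent $h_t=\pm w_t^{1/4}$ with these weights in Lemma S2(a). This gives the same lower bound for $\kappa$.

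(c) Equal weights give the upper bound. Put $p_{st}=\Omega_{st}^2/\|\Omega\|_F^2$. By the arithmetic–geometric mean and Jensen inequalities,
$$\sum_{s,t}\frac{p_{st}}{w_sw_t}\ge\Big(\sum_{s,t}p_{st}\frac{w_s+w_t}2\Big)^{-2}\ge\Big(\max_s\sum_tp_{st}\Big)^{-2}.\qquad∎$$

### S2.2 Proof of Theorem 1

(a) Call the given point $\tau_0$. The upper endpoint of $\Psi(\tau_0)$ is $\psi_0=\theta(e)$. Put
$$x=2E_0|I\cap(\psi_0,\infty)|/(1-\alpha)^2.$$
For any prior $\pi$ and any $\psi$, validity and the Cauchy–Schwarz inequality give
$$P_0(\psi\in I)\ge(1-\alpha)^2\,\pi\{\psi\in\Psi(\tau)\}^2/E_0\mathcal L^2. \tag{S3}$$

First move $\tau_0$ along $\operatorname{Cov}\{\hat\tau,\hat\theta(e)\}$ until $\theta(e)=\psi_0+r$. The point mass at this alternative has $E_0\mathcal L^2=\exp\{r^2/\sigma(e)^2\}$. Integrating (S3) over $r>0$ gives $x\ge\sqrt\pi\,\sigma(e)$.

Next suppose $S\ne\emptyset$, and write $\bar\kappa=\bar\kappa(\Omega_S)$. Use (S2) with $h\sim N(0,\Gamma)$, where $\Gamma=(\sqrt3/2)B/\bar\kappa^2$ and $B$ comes from the diagonal minimizer for $\Omega_S$. Then
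$$E_0\mathcal L^2=\det(I-\Gamma^2)^{-1/2}\le(1-\|\Gamma\|_F^2)^{-1/2}=2 .$$
Varying only the coordinates of $e$ in $S$ shows that $\Psi(\tau(h))$ contains the interval $J(h)$ with centre $\psi_0+\gamma_e^\top h$ and length $\|\Omega_S^{1/2}h\|_1$. The law of $J(h)$ is symmetric about $\psi_0$. Integrating (S3) over $\psi>\psi_0$ therefore gives
$$2x\ge E|J(h)\cap J(h')|\ge E\min\{|J(h)|,|J(h')|\}-E|\gamma_e^\top(h-h')| .$$

A minimum of two sums is at least the sum of the coordinatewise minima. For independent standard normals, $E\min(|Z|,|Z'|)=2(\sqrt2-1)/\sqrt\pi$. Lemma S2(c) now yields
$$2x\ge(3/4)^{1/4}\frac2{\sqrt\pi}\big\{(\sqrt2-1)\bar\kappa-\sigma(e)\big\}\ge0.43\,\bar\kappa-1.06\,\sigma(e).$$
Together with $\sigma(e)\le x/\sqrt\pi$, this gives $\sigma(e)+\bar\kappa\le7x$. The same argument with $-e$ applies below the lower endpoint of $\Psi(\tau_0)$. Adding the two bounds proves (a).

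(b) Coverage can fail only if $|\hat\theta(0)-\theta(0)|>q_\alpha\sigma(0)$ or $U^2<Q$. Each event has probability at most $e^{-q_\alpha^2/2}=\alpha/2$, the second by Lemma S1(a). Lemma S1(b) bounds the length. ∎

### S2.3 Proof of Theorem 2

(a) By Proposition 1(a) and Lemma S2(d), $\lambda/k^2\to0$ for both minimizers. Since $\sigma(0)\le\sigma_{\max}$, we can choose $z\to\infty$ with $z\sigma(0)=o(k)$. By Lemma S1(c), we can choose $q\to z_{1-\alpha}$ so that
$$\sup_\delta P(\hat Q-Q<-q\sqrt V)\le\alpha-2\Phi(-z).$$
Lemma S1 then gives the stated coverage and length.

For the lower bound, take the diagonal minimizer and $h\sim N(0,\Gamma)$ with $\Gamma=uB/\bar\kappa^2$. The eigenvalues $g_i$ of $\Gamma$ satisfy $\sum g_i^2=u^2$ and $\max g_i\to0$. In its eigenbasis,
$$\log\mathcal L=\tfrac12\sum_i\Big\{\frac{g_iX_i^2}{1+g_i}-\log(1+g_i)\Big\}\Rightarrow N(-u^2/4,\,u^2/2).$$
By Lemma S2(c), $\|\Omega^{1/2}h\|_1$ has mean $\sqrt{2u/\pi}\,\bar\kappa$. By the Gaussian Poincaré inequality, its variance is at most $u\max_\varepsilon\varepsilon^\top\Omega\varepsilon=o(\bar\kappa^2)$. Apply Lemma S3 with $K_n=\sqrt{2/\pi}\,\bar\kappa$.

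(b) Assumption 1 gives $\|\Omega\|_{\rm op}=O(1)$, so $\kappa\asymp n^{3/4}$ by Proposition 1. Also $\sigma_{\max}\le\sigma(0)+O(\sqrt n)$. Hence (a) applies, and only the lower bound remains.

*Step 1: approximation by blocks.* Split the periods into consecutive blocks of length $\ell$, the last possibly shorter. Form $\Omega'$ by deleting the entries of $\Omega$ outside these blocks and adding $\eta I$, where $\eta>0$. Then
$$\frac1n\|\Omega-\Omega'\|_F^2\le\eta^2+2\sum_{j\ge1}\rho(j)^2\min(1,j/\ell)=:\beta^4 .$$
We can make $\beta$ arbitrarily small by a choice of $\ell$ and $\eta$ that does not depend on $n$.

Let $D=\Omega^{1/2}-\Omega'^{1/2}$ and $F=\Omega^{1/2}+\Omega'^{1/2}$. We use the argument of Powers and Størmer (1970). We have $\Omega-\Omega'=(DF+FD)/2$ and $F\succeq\pm D$. In an eigenbasis of $D$, the $i$th diagonal entry of $\Omega-\Omega'$ is therefore at least $D_{ii}^2$ in absolute value. Hence $\|D^2\|_F\le\|\Omega-\Omega'\|_F$. For any $h$ with $\|Ehh^\top\|_F=u$, it follows that
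$$E\|Dh\|_1\le\{n\operatorname{tr}(D^2Ehh^\top)\}^{1/2}\le\sqrt u\,\beta n^{3/4}. \tag{S4}$$
Combining this with Lemma S2(a,b) gives $\kappa(\Omega)\le\kappa(\Omega')+\beta n^{3/4}$.

Let $\kappa_j$ and $W_j$ be the optimal value and matrix for block $j$ of $\Omega'$. Put
$$p_j=\kappa_j^{4/3}\Big/\sum_i\kappa_i^{4/3},\qquad K'=\Big(\sum_j\kappa_j^{4/3}\Big)^{3/4}.$$
The matrix $\bigoplus_jp_jW_j$ is feasible, so $\kappa(\Omega')\le K'$.

*Step 2: the prior.* Independently for each block of $\Omega'$, draw the vector of Lemma S2(b) and multiply it by $\sqrt u\,p_j^{1/4}$. Call the result $h_j$, and let $h=(h_j)_j$. Then $\|Ehh^\top\|_F=u$ and $\|\Omega'^{1/2}h\|_1\ge\sqrt u\,K'$. By (S4) and Step 1,
$$E\|\Omega^{1/2}h\|_1\ge\sqrt u\,K_n,\qquad K_n:=\kappa(\Omega)-2\beta n^{3/4}.$$
For fixed $\ell$ and $\eta$, the $\kappa_j$ are bounded above and away from zero. Hence $\|h_j\|\le Cn^{-1/4}$, with $C$ independent of $j$ and $n$.

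Let $y=\Omega^{1/2}\operatorname{sign}(\Omega^{1/2}h)$, with blocks $y_j$. Resampling $h_j$ lowers $\|\Omega^{1/2}h\|_1$ by at most $2Cn^{-1/4}\|y_j\|$, and $\|y\|^2=O(n)$. The Efron–Stein inequality, in the form $\operatorname{Var}f\le\sum_jE(f-f^{(j)})_+^2$, bounds the variance by $O(n^{1/2})$. This proves condition (iii) of Lemma S3 when $\beta$ is small.

*Step 3: the likelihood ratio.* We have $\mathcal L=\prod_j\mathcal L_j$, with independent factors under $P_0$. Let $\Gamma_j=Eh_jh_j^\top$. Since $h_j$ is symmetric, the Hermite expansion of $\mathcal L_j$ is $1+\xi_j+r_j$, where
$$\xi_j=\tfrac12(X_j^\top\Gamma_jX_j-\operatorname{tr}\Gamma_j),\qquad Er_j=0,$$
$$Er_j^2=E\{\cosh(h_j^\top h_j')-1-\tfrac12(h_j^\top h_j')^2\}=O(n^{-2}).$$
Also $\sum_jE\xi_j^2=u^2/2$ and $E\xi_j^4=O(n^{-2})$. Lyapunov's theorem gives $\sum_j(\mathcal L_j-1)\Rightarrow N(0,u^2/2)$. In probability, $\sum_j(\mathcal L_j-1)^2\to u^2/2$ and $\max_j|\mathcal L_j-1|\to0$. Expanding the logarithm proves condition (ii). Apply Lemma S3 and let $\beta\to0$.

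(c) Let $n=2^d$, and let the rows of $A$ be all the vectors in $\{-1,1\}^d$, so that $A^\top A=nI$. Take $\Omega=AA^\top+I$ and $\sigma(0)=1$. Then $\sigma_{\max}=O(n)$, and Proposition 1(c) gives $\bar\kappa\le\{1+o(1)\}nd^{1/4}$.

Apply Lemma S2(a) to the matrix $[A\ \ I]$, with $h$ equal to $d^{1/4}$ times one of the first $d$ coordinate vectors, chosen uniformly. This gives $\kappa\ge nd^{1/4}$. Hence $\kappa\sim\bar\kappa$, and (a) supplies the lower bound on $L^*$.

For the upper bound, write $\delta=Am+\delta^\perp$ with $A^\top\delta^\perp=0$. The mean central limit theorem (Esseen, 1958) bounds the Wasserstein distance between $\sum_i m_i\varepsilon_i$, for independent uniform signs, and $N(0,\|m\|^2)$ by $C\sum|m_i|^3/\|m\|^2$. Therefore
$$\|\delta\|_1\le n\sqrt{2/\pi}\,\|m\|+Cn\|m\|_\infty+\sqrt n\,\|\delta^\perp\|.$$
Here $\hat m=A^\top\hat\delta/n\sim N\{m,(1+1/n)I\}$. With probability tending to one uniformly in $\delta$,
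$$\|m\|_\infty\le\|\hat m\|_\infty+2\sqrt{\log d},\qquad\|\delta^\perp\|\le\|\hat\delta^\perp\|+2\sqrt n .$$
At $\delta=0$, these two bounds contribute $O(n\sqrt{\log d})=o(\kappa)$ in expectation. Lemma S1, applied to $\hat m$ with $W=I$, gives an upper confidence bound for $\|m\|$ with mean $\{c_\alpha+o(1)\}d^{1/4}$ at $m=0$. Its critical value can absorb the vanishing error probabilities, as in (a). Use the resulting bound on $\|\delta\|_1$ in place of $U$ in (4). ∎

### S2.4 Proof of Theorem 3

Take $v=1$. Assumption 1 holds, and Proposition 1(c) gives $\bar\kappa^4\sim6n^3$. By Theorem 2(b), it remains to evaluate $\kappa$.

Write $\langle f\rangle=(2\pi)^{-1}\int_0^{2\pi}f(\omega)\,d\omega$, and put
$$s=|\sin(\omega/2)|,\qquad c=|\cos(\omega/2)|,\qquad H=s^{8/3}+c^{8/3},\qquad g=4s^2,\qquad K=8\langle H^3\rangle .$$
Then $\varphi=s^{2/3}/H$, and $g$ is the spectral density of (6). The shift $\omega\mapsto\omega+\pi$ exchanges $s$ and $c$, so
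$$\langle s^{8/3}H^2\rangle=\tfrac12\langle H^3\rangle=K/16. \tag{S5}$$
The beta integral and the identity $\Gamma(1/6)\Gamma(5/6)=2\pi$ give
$$K=16\langle s^8\rangle+48\langle s^{16/3}c^{8/3}\rangle=\frac{35}8+\frac{48\,\Gamma(19/6)\Gamma(11/6)}{24\pi}=\frac{35}8+\frac{455}{324}=\frac{3745}{648}.$$

*Step 1: signs of Fourier coefficients.* The function $T=(c^{8/3}-s^{8/3})/H=1-2s^2\varphi$ is even and continuously differentiable, and $T(\omega+\pi)=-T(\omega)$. Hence
$$T=\sum_{m\ge1,\ m\text{ odd}}a_m\cos m\omega,\qquad\sum_m a_m=T(0)=1,$$
with absolute convergence. We claim that $a_m<0$ for all odd $m\ge3$.

The map $\zeta=i(1-z)/(1+z)$ sends the upper half of the unit disc onto the first quadrant, and sends $e^{i\omega}$ to $\tan(\omega/2)$. So $T$ extends to the half disc as $2/(1+\zeta^{8/3})-1$, continuously up to the boundary. Its only pole is at $\zeta=e^{3\pi i/8}$, that is, at $z=i\nu$ with $\nu=\tan(\pi/16)<1/5$. The residue there is $\frac38(1+\nu^2)$.

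For real $z=x\in(-1,1)$, the imaginary part of the extension is
$$\frac{\sqrt3\,Y}{1-Y+Y^2},\qquad Y=\Big(\frac{1-x}{1+x}\Big)^{8/3},$$
which is even in $x$. Now $a_m=(2/\pi)\operatorname{Im}\int Tz^{m-1}dz$, the integral being taken counterclockwise along the upper semicircle. The residue theorem gives
$$a_{2j+1}=\frac32(1+\nu^2)(-\nu^2)^j-\frac{4\sqrt3}\pi\int_0^1\frac{x^{2j}\,Y}{1-Y+Y^2}\,dx. \tag{S6}$$

For $j=1$ both terms are negative. For $j\ge2$, the first term is at most $1.56\cdot25^{-j}$. To bound the integral, apply Jensen's inequality to $(1+x)^{-3}$ under the Beta$(5,11/3)$ law, which has mean $15/26$:
$$\int_0^1x^4Y\,dx\ge\int_0^1\frac{x^4(1-x)^{8/3}}{(1+x)^3}\,dx\ge\frac{5832}{1204280}\Big(\frac{26}{41}\Big)^3>0.001234 .$$
The range $x\le1/5$ contributes at most $5^{-6}=0.000064$ to the left side, so $\int_{1/5}^1x^4Y\,dx>0.00117$. On $[0,1]$ we have $0<1-Y+Y^2\le1$. The quantity subtracted in (S6) therefore exceeds
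$$2.2\times0.00117\times25^{2-j}>1.6\cdot25^{-j}.$$
This proves the claim.

*Step 2: the upper bound.* Let $F_m(\omega)=|\sum_{l=1}^me^{il\omega}|^2$, which equals $\sin^2(m\omega/2)/s^2$ when $s\ne0$. By Step 1, $\varphi=\sum a_mF_m$ whenever $s\neq0$. Since $\varphi\ge0$, Fatou's lemma as $\omega\to0$ gives $\sum_{m\ge3}|a_m|m^2\le a_1$. The series thus converges uniformly, and the identity holds for all $\omega$.

Let $\Lambda$ be the $n\times n$ circulant matrix with eigenvalues $\varphi(2\pi j/n)$. For a sign vector $\varepsilon$, with indices taken modulo $n$,
$$\varepsilon^\top\Lambda\varepsilon=a_1n+\sum_{m\ge3,\ m\text{ odd}}a_m\sum_{t=1}^n(\varepsilon_{t+1}+\dots+\varepsilon_{t+m})^2\le n\sum_ma_m=n .$$
The inequality holds because each inner sum is an odd integer and $a_m<0$. Hence $W=\{(1-\eta)\Lambda+\eta I\}/n$ is feasible for $0<\eta<1$.

The matrix $\Omega$ differs from the circulant matrix with eigenvalues $g(2\pi j/n)$ only in two corner entries. This difference changes $k(W)^2=\|W^{-1/2}\Omega W^{-1/2}\|_F$ by at most $\sqrt2\,n/\eta$. By convergence of Riemann sums and (S5),
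$$\limsup\frac{\kappa^4}{n^3}\le\Big\langle\frac{g^2}{\{(1-\eta)\varphi+\eta\}^2}\Big\rangle\le\frac{16\langle s^{8/3}H^2\rangle}{(1-\eta)^2}=\frac K{(1-\eta)^2}.$$
Let $\eta\to0$.

*Step 3: a sign process.* Expand $H^3/\langle H^3\rangle=1+2\sum_{j\ge1}r_j\cos2j\omega$. Not every correlation sequence belongs to a $\pm1$ process (McMillan, 1955), so we must show that $(r_j)$ does.

On $[0,\pi/2]$, the function $H^3$ decreases from $1$ to $1/2$. Using $H\le1$ and $c^2-s^2\ge3(sc)^{2/3}(c^{2/3}-s^{2/3})$, we obtain
$$|(H^3)'|=4H^2sc\,(c^{2/3}-s^{2/3})\le\tfrac43\big(\tfrac12\sin\omega\cos^3\omega\big)^{1/3}\le\tfrac43\Big(\frac{3\sqrt3}{32}\Big)^{1/3}<\tfrac34 .$$
By symmetry, $\langle\{(H^3)'\}^2\rangle\le3/(4\pi)$. Parseval's identity and the Cauchy–Schwarz inequality give
$$\Big(\sum_j|r_j|\Big)^2\le\frac{\pi^2}6\sum_jj^2r_j^2=\frac{\pi^2}6\cdot\frac{\langle\{(H^3)'\}^2\rangle}{8\langle H^3\rangle^2}\le\frac\pi{K^2}<\frac1{\pi^2}.$$
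Hence $2\sum_j|\sin(\pi r_j/2)|<1$, so there is a stationary Gaussian sequence with correlations $\sin(\pi r_j/2)$. By the arcsine law, its signs have correlations $r_j$.

*Step 4: the lower bound.* Place these signs at alternate integers, choosing the parity at random, and put zeros in between. The resulting process $x_t$ is stationary, satisfies $|x_t-x_{t-1}|=1$, and has spectral density $f=H^3/(2\langle H^3\rangle)=4H^3/K$.

Let $h_t$ be the result of passing $x_t$ through the linear filter with frequency response $\varphi$. By (S5),
$$E|h_t-h_{t-1}|\ge E(x_t-x_{t-1})(h_t-h_{t-1})=\langle g\varphi f\rangle=1.$$
For $h=(h_0,\dots,h_n)$, Parseval's identity and (S5) give
$$\|Ehh^\top\|_F^2\le(n+1)\langle\varphi^4f^2\rangle=(n+1)/K.$$
The $n\times(n+1)$ difference matrix $A$ satisfies $AA^\top=\Omega$. Lemma S2(a) therefore gives $\kappa^4\ge Kn^4/(n+1)$, which matches Step 2. ∎

### S2.5 Proof of Theorem 4

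The objective defining $\bar\kappa^4$ is strictly convex and diverges at the boundary of the simplex, locally uniformly in $\Omega$. Its minimizer is therefore unique and continuous in $\Omega$.

(a) Take any sequence $P_N$. Pass to a subsequence along which $\Sigma(P_N)$ converges, and along which the set $S=\{t:|\delta_t|\le2b_N\}$ and the signs of $\delta$ outside $S$ are constant. With probability tending to one, Algorithm 1 lists $S$ and estimates these signs correctly. For the corresponding $e$,
$$\Psi=\big[\theta(-e)-\tfrac12\|\delta_S\|_1,\ \theta(e)+\tfrac12\|\delta_S\|_1\big].$$
Each of the one-sided bounds on $\theta(e)$ and $\theta(-e)$ fails with limiting probability $\Phi(-q_\alpha)\le\alpha/4$.

It remains to treat $U_S$ for nonempty $S$. Rescale by $\sqrt N$, and write $d=\sqrt N\,\delta_S$, $\xi=\sqrt N(\hat\delta_S-\delta_S)$ and $M=\hat W^{-1}$. The algebra in Lemma S1(a) shows that $U_S<\|\delta_S\|_1$ implies
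$$\frac{\xi^\top M\xi-\operatorname{tr}(M\hat\Omega_S)+2d^\top M\xi}{\{2\operatorname{tr}(M\hat\Omega_SM\hat\Omega_S)+4d^\top M\hat\Omega_SMd\}^{1/2}}\le-q_\alpha .$$
Along a further subsequence, either $d$ converges, or $\|d\|\to\infty$ and $d/\|d\|$ converges. In the first case the ratio converges in law to the standardized statistic of Lemma S1. In the second it converges to $N(0,1)$. By the portmanteau theorem, the limiting probability of the event is at most $\alpha/2$ in both cases.

(b) At a fixed $P$, with probability tending to one, the algorithm lists only $S=\{t:\delta_t=0\}$ and estimates all the remaining signs correctly. On this event,
$$|\hat I\setminus\Psi|\le\{\hat\theta(e)-\theta(e)\}_++\{\theta(-e)-\hat\theta(-e)\}_++q_\alpha\{\hat\sigma(e)+\hat\sigma(-e)\}+U_S .$$
After multiplication by $\sqrt N$, the right side converges in law to its counterpart in model (1). Lemma S1(b) and the inequality $EZ_+<1/2$ bound the mean of the limit by $(2q_\alpha+1)\{\sigma_\tau+\bar\kappa(\Omega_S)\}$. ∎
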